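# AVERAGE COST STOCHASTIC GAMES WITHOUT UNIFORM ERGODICITY: EXISTENCE OF CANONICAL STRATEGIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study stochastic games on Borel spaces with compact action sets, in which the transition probabilities and the possibly unbounded costs are jointly continuous in the actions. We assume that each pure stationary profile induces a positive Harris-recurrent chain, and that the invariant measures, weighted by a bound on the costs, are uniformly countably additive. No drift inequality, minorization, transition density or rate of convergence is required. On an absorbing set that carries all these invariant measures, we solve the *Shapley equation* of every such zero-sum game, obtaining a uniform value and *canonical* stationary strategies. On the same set, every such $N$-person game has a *uniform equilibrium* in history-dependent strategies, and we determine all uniform equilibrium costs. For bounded costs, the zero-sum value and the optimality of the stationary strategies extend to every initial state.

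2020 *Mathematics Subject Classification*: 91A15, 93E20, 60J05.

*Key words and phrases*: stochastic games, long run average cost, Shapley equation, Harris recurrence, weighted norms, uniform equilibrium.

**1. Introduction.** Gordienko and Hernández-Lerma [9] obtained canonical policies for average cost (AC) control problems from two kinds of stability hypotheses. The first is qualitative: each stationary policy is positive Harris-recurrent. The second is quantitative: all these policies satisfy a common drift inequality and minorization. The second hypothesis gives geometric ergodicity uniformly in the policy, and this bounds the relative discounted values.

The theory of AC games on Borel spaces follows the same pattern. The Shapley equation has been solved under uniform geometric ergodicity or under common drift and minorization conditions [10, 12, 13, 20]. Stationary $\varepsilon$-equilibria of nonzero-sum games have been found under such conditions together with transition densities [15]. For countable state spaces see [1, 4, 7].

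With a single controller, the quantitative hypothesis can be replaced by tightness of the invariant measures for irreducible countable chains [5] and for nondegenerate diffusions [2]. On general state spaces, even the weak hypotheses used for the optimality equation in [3] retain a common minorization. Games present a further difficulty: the value is not a minimum over invariant measures, and neither player can steer the state alone.

Here we treat games on Borel spaces assuming only Harris recurrence and a setwise form of tightness, besides the usual continuity and compactness. These assumptions do not imply uniform ergodicity at any rate (Example 7.3), so the estimate of relative values in [9, Lemma 4.5] is unavailable. We first *construct* a weighted norm from the invariant measures. We then normalize the discounted values twice, by a low and by a high quantile, a variant of the normalization by the infimum in [17]. Each normalization yields an optimality inequality, and a solution of the Shapley equation is found between the two. The passage to $N$-person games uses threats, as in Dutta's folk theorem for finite games [6].

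Section 2 states the results. Section 3 constructs the weight, Section 4 deals with the discounted problems, and Sections 5 and 6 complete the proofs. Section 7 compares our hypotheses with those of [9] and gives examples. Section 8 lists the standard facts used.

## 2. The game model and main results

Let $X$ be a Borel space. In state $x$, player $i\in\{1,\dots,N\}$ chooses an action from a nonempty compact subset $A_i(x)$ of a Borel space, and the graph of $x\mapsto A_i(x)$ is Borel. Put
$$A(x):=A_1(x)\times\dots\times A_N(x),\qquad \mathbb K:=\{(x,a):a\in A(x)\}.$$
The transition law $Q$ is a stochastic kernel on $X$ given $\mathbb K$. All sets and functions are Borel unless they are defined as suprema over policies.

Regarding $a=(a^1,\dots,a^N)$ as one action, we obtain a Markov control model. Let $\Delta$ be the class of all its policies. Let $\Delta_0$ be the class of measurable $f$ with $f(x)\in A(x)$, the *pure stationary profiles*.

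A *strategy* of player $i$ chooses a probability on $A_i(x_t)$ as a measurable function of $(x_0,a_0,\dots,x_t)$. It is *stationary* if it is a fixed function of $x_t$. The players randomize independently, so a profile of strategies is an element of $\Delta$. Stopping times refer to the filtration generated by $(x_s,a_s)$, $s\le t$.

We write $\mu(u):=\int u\,d\mu$ and
$$Qu(x,a):=\int u(y)\,Q(dy\mid x,a),\quad Q_fu(x):=Qu(x,f(x)),\quad Mu(x):=\sup_{A(x)}Qu(x,a).$$

ASSUMPTION 2.1. For each $x$ and each bounded $u$, the function $Qu(x,\cdot)$ is continuous on $A(x)$.

ASSUMPTION 2.2. For each $f\in\Delta_0$, the kernel $Q_f$ is positive Harris-recurrent. Its invariant probability measure is denoted by $q_f$.

Fix a function $v:X\to[1,\infty)$. A cost $c:\mathbb K\to\mathbb R$ is *admissible* if it is continuous in $a$ and $|c(x,a)|\le Lv(x)$ for some constant $L$.

ASSUMPTION 2.3. If $D_k\downarrow\emptyset$, then $\sup_{\Delta_0}q_f(v1_{D_k})\to0$.

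Choose $g_1,g_2,\ldots\in\Delta_0$ such that $\{g_j(x)\}$ is dense in $A(x)$ for each $x$, and let $P:=\sum_j2^{-j}Q_{g_j}$. This kernel is irreducible (Lemma 3.1). We fix a maximal irreducibility probability measure $\psi$ for it, and "a.e." refers to $\psi$.

A nonempty set $S$ is *absorbing* if $Q(S\mid x,a)=1$ for all $x\in S$ and $a\in A(x)$. Such a set has measure one under $\psi$ and under each $q_f$. For $C\subset X$ put
$$\tau_C:=\min\{t\ge0:x_t\in C\},\qquad F_C(x):=\sup_\Delta E_x^\delta\sum_{t<\tau_C}v(x_t).$$

DEFINITION 2.4. A *regular weight* is a finite function $W\ge v$ on an absorbing set $X_0$ such that, for some constants $b\geq 0$ and $0<\eta\le1/2$:

(a) $v+MW\le W+b$ on $X_0$;

(b) for each $x\in X_0$ and $\varepsilon>0$ there is $k$ such that
$$E_x^\delta(W(x_\sigma)-k)^+\le\varepsilon(1+E_x^\delta\sigma)$$
for all $\delta\in\Delta$ and all bounded stopping times $\sigma$;

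(c) $F_C\le W$ on $X_0$ whenever $\psi(C)>1-\eta$.

We denote by $\Phi_W$ the Banach space of functions $u$ on $X_0$ with $\|u\|_W:=\sup|u|/W<\infty$.

THEOREM 2.5. *Under Assumptions* 2.1–2.3 *there exists a regular weight.*

In the following theorems $(X_0,W)$ is any regular weight. It does not depend on the costs. Functions on $\mathbb K$ are extended to mixed actions by integration, and
$$J_n(\delta,x):=E_x^\delta\sum_{t<n}c(x_t,a_t).$$

THEOREM 2.6. *Suppose that Assumptions* 2.1–2.3 *hold and $N=2$. Let player* 1 *minimize, and player* 2 *maximize, an admissible cost $c$. Then there are a constant $\varrho^*$, a function $\phi^*\in\Phi_W$ and stationary strategies $\pi_1^*,\pi_2^*$ such that*:

(a) *for all $x\in X_0$ the Shapley equation holds*:
$$\begin{aligned}\varrho^*+\phi^*(x)&=\max_{A_2(x)}(c+Q\phi^*)(x,\pi_1^*(x),a^2)\\&=\min_{A_1(x)}(c+Q\phi^*)(x,a^1,\pi_2^*(x));\end{aligned}\tag{2.1}$$
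*moreover, $\varrho^*$ is unique, and $\phi^*$ is unique in $\Phi_W$ up to an additive constant*;

(b) *for all $x\in X_0$,*
$$\lim_n\frac1n\sup_{\delta_2}J_n(\pi_1^*,\delta_2,x)=\varrho^*=\lim_n\frac1n\inf_{\delta_1}J_n(\delta_1,\pi_2^*,x);\tag{2.2}$$

(c) *if $c$ is bounded, then* (2.2) *holds for all $x\in X$.*

Remark 2.7. By (2.2), $\varrho^*$ is the *uniform value*. The strategies are also *canonical*: for every $n$ they form a saddle point of the $n$-stage game on $X_0$ with terminal cost $\phi^*$; see (5.2).

If $X$ is countable and each state is recurrent under some $f\in\Delta_0$, then $X_0=X$. In general an exceptional set in (a) is unavoidable, even without players. Let $x\mapsto(x-1)^+$ on the nonnegative integers, with cost $1_{\{x\ge1\}}$, so that $\phi^*(x)=x+\text{const}$. The equation cannot hold at an added state from which the chain jumps to a law with infinite mean.

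Now let each of $N$ players minimize an admissible cost $c_i$, with $n$-stage cost $J_n^i$. A profile $\delta$ is a *uniform equilibrium at $x$ with cost $y\in\mathbb R^N$* if, for each $i$,
$$\lim_n\frac1nJ_n^i(\delta,x)=y_i=\lim_n\frac1n\inf_{\delta_i'}J_n^i(\delta_i',\delta_{-i},x).$$
It is then a Nash equilibrium at $x$ for both the upper and the lower average cost.

Put $\mathbf c:=(c_1,\dots,c_N)$ and $y(f):=\int\mathbf c(x,f(x))\,q_f(dx)$. Let $\mathcal F$ be the closed convex hull of $\{y(f):f\in\Delta_0\}$. Define
$$T_iu(x):=\max_{\mu_{-i}}\min_{A_i(x)}(c_i+Qu)(x,a^i,\mu_{-i}),\tag{2.3}$$
where $\mu_{-i}$ ranges over the independent mixed actions of the other players.

THEOREM 2.8. *Suppose that Assumptions* 2.1–2.3 *hold and $c_1,\dots,c_N$ are admissible. Then*:

(a) *for each $i$ there is a unique $\varrho_i$ such that $\varrho_i+\phi_i=T_i\phi_i$ for some $\phi_i\in\Phi_W$*;

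(b) *the set $\mathcal E:=\{y\in\mathcal F:y_i\le\varrho_i\text{ for all }i\}$ is nonempty*;

(c) *at each $x\in X_0$, the set of uniform equilibrium costs is exactly $\mathcal E$.*

Both theorems rest on a result about operators that need be neither convex nor concave. Call $T:\Phi_W\to\Phi_W$ *dominated* if, for some constant $L$,
$$|T0|\le Lv,\qquad Tu-Tu'\le M(u-u')\quad\forall u,u'\in\Phi_W.\tag{2.4}$$

THEOREM 2.9. *Suppose that Assumptions* 2.1–2.3 *hold and $T$ is dominated. Then there are $\varrho^*\in\mathbb R$ and $\phi^*\in\Phi_W$ with $\varrho^*+\phi^*=T\phi^*$. The constant is unique, and $\phi^*$ is unique up to an additive constant. Moreover, $T^nu/n\to\varrho^*$ pointwise on $X_0$ for every $u\in\Phi_W$.*

**3. Lemmas on recurrence conditions.** Assumptions 2.1–2.3 are in force in Sections 3–6. The operator $M$ is monotone and subadditive. For $u:X\to[0,\infty]$ the function $Qu(x,\cdot)$ is lower semicontinuous. Hence $Mu=\sup_jQ_{g_j}u$ is measurable. Also, $E_x^\delta u(x_t)\le M^tu(x)$.

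If $g,Y\ge0$ and $g+MY\le Y+\varepsilon$, then optional stopping gives, for bounded $\sigma$,
$$E_x^\delta\Big[\sum_{t<\sigma}g(x_t)+Y(x_\sigma)\Big]\le Y(x)+\varepsilon E_x^\delta\sigma.\tag{3.1}$$
Taking $\sigma=\tau_{X\setminus D}\wedge n$ and using $v\ge1$, we obtain, for $Y\ge0$,
$$v1_D+MY\le Y+\tfrac12\quad\Longrightarrow\quad F_{X\setminus D}\le2Y.\tag{3.2}$$

LEMMA 3.1. (a) *If $0\le u_n\uparrow u$, then $Mu_n\uparrow Mu$. If the $u_n$ are bounded and $u_n\downarrow u\ge0$, then $Mu_n\downarrow Mu$.*

(b) *If $P^t(B\mid x)=0$, then $M^t1_B(x)=0$. In particular, $P$ is irreducible, $q_f\ll\psi$ for each $f\in\Delta_0$, and the $P$-absorbing sets are the absorbing sets.*

(c) *$\sup_{\Delta_0}q_f(v1_B)\to0$ as $\psi(B)\to0$.*

Proof. (a) Use monotone convergence for the first statement and Dini's theorem on $A(x)$ for the second.

(b) For $u\ge0$, $Pu(x)=0$ implies $Mu(x)=0$, and the condition $Pu(x)=0$ depends only on $\{u>0\}$. The first statement follows by induction. It shows that each $q_f$ is an irreducibility measure for $P$.

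(c) Otherwise there are $\varepsilon>0$ and sets $B_j$ with $\psi(B_j)\le2^{-j}$ and $\sup_fq_f(v1_{B_j})\ge\varepsilon$. The set $B_\infty:=\limsup B_j$ is null for $\psi$, hence for every $q_f$. The sets $\bigcup_{j\ge k}B_j\setminus B_\infty$ then contradict Assumption 2.3. ∎

Call a nonempty set $S$ *viable* if there is $f\in\Delta_0$ with $Q_f(S\mid x)=1$ for all $x\in S$. For any set $C$ define
$$p_0^C:=1,\qquad p_{t+1}^C:=1_{X\setminus C}\,Mp_t^C.$$
Then $P_x^\delta(\tau_C\ge t)\le p_t^C(x)$ for all $\delta$.

LEMMA 3.2. *If $S$ is viable, then $p_t^S\downarrow0$ on $X$. Consequently, any two viable sets intersect, and $M^t1_{X\setminus S}\downarrow0$ on $X$ if $S$ is absorbing.*

Proof. By Lemma 3.1(a), the limit $p$ satisfies $p=1_{X\setminus S}Mp$. Choose $f\in\Delta_0$ that keeps the chain in $S$ when started there, and attains $Mp$ outside $S$. Then $p\le Q_fp$ and $q_f(S)=1$. Proposition 8.1(b) gives $p\le q_f(p)=0$.

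On a viable set disjoint from $S$ we would have $p_t^S=1$ for all $t$. If $S$ is absorbing, then $M^t1_{X\setminus S}=p^S_{t+1}$. ∎

The next lemma takes the place of transition densities.

LEMMA 3.3. *Given $\theta,\varepsilon>0$, there are $t\ge1$, $\eta>0$ and a set $D$ with $\psi(D)<\varepsilon$ such that*
$$M^t1_B\le\theta+1_D\quad\text{whenever }\psi(B)<\eta.$$

Proof. For fixed $x$ and $t$,
$$M^t1_B(x)\to0\quad\text{as }P^t(B\mid x)\to0.\tag{3.3}$$
Indeed, suppose that $P^t(B_j\mid x)\le2^{-j}$ and $M^t1_{B_j}(x)\ge\gamma>0$. Lemma 3.1(a) gives $M^t1_{\limsup B_j}(x)\ge\gamma$, contrary to Lemma 3.1(b).

Put $\ell_{t,\eta}(x):=\sup\{M^t1_B(x):\psi(B)<\eta\}$. Any $B$ can be approximated in the measure $\psi+P^t(\cdot\mid x)$ by sets from a fixed countable generating algebra. By (3.3), the supremum may be restricted to that algebra. Thus $\ell_{t,\eta}$ is measurable, and so is $\ell_t:=\lim_{\eta\downarrow0}\ell_{t,\eta}$.

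Fix $x$. By Proposition 8.1(a), there is an absorbing set $S$ whose complement carries the $\psi$-singular parts of all the measures $P^t(\cdot\mid x)$. We have
$$M^t1_B(x)\le M^t1_{X\setminus S}(x)+M^t1_{B\cap S}(x),$$
and by (3.3) the last term tends to $0$ with $\psi(B)$. Hence $\ell_t(x)\le M^t1_{X\setminus S}(x)$, which tends to $0$ by Lemma 3.2.

Choose $t$ with $\psi(\ell_t\ge\theta)<\varepsilon$. Then $D:=\{\ell_{t,\eta}\ge\theta\}$ has measure less than $\varepsilon$ for small $\eta$. ∎

We now derive drift inequalities from the invariant measures.

LEMMA 3.4. *Let $D_k$ be decreasing sets with $\psi(D_k)\to0$, and let $\varepsilon>0$. There are functions $Y_k:X\to[0,\infty]$ such that*:

(a) $v1_{D_k}+MY_k\le Y_k+\varepsilon$;

(b) *$Y_k$ is an increasing limit of bounded functions $u\ge0$ satisfying $u\le v+Mu$*;

(c) *$Y_k\downarrow0$ a.e., and $Y_k$ is finite a.e. for all large $k$.*

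Proof. For a set $D$, consider the optimal stopping recursion
$$u_0:=0,\qquad u_{n+1}:=\big[(v\wedge n)1_D-\varepsilon+Mu_n\big]^+.\tag{3.4}$$
The $u_n$ are bounded and increase to a limit $Y[D,\varepsilon]$. This limit is nondecreasing in $D$ and nonincreasing in $\varepsilon$. Put $Y_k:=Y[D_k,\varepsilon]$. Then (a) follows from Lemma 3.1(a), and (b) from $u_n\le u_{n+1}\le v+Mu_n$.

For (c), choose $\eta_0>0$ such that $\psi(B)<\eta_0$ implies $\sup_fq_f(B)\le1/2$. Suppose that $\sup_fq_f(v1_D)<\varepsilon/2$. Fix $n$, let $f$ attain $Mu_n$, and put $Z:=\{u_n=0\}$. Outside $Z$ we have $0<u_n\le u_{n+1}$, so the positive part in (3.4) can be omitted there. Therefore, on all of $X$,
$$u_n\le v1_D-\varepsilon+\varepsilon1_Z+Q_fu_n.\tag{3.5}$$
Integration against $q_f$ gives $q_f(Z)>1/2$, so $\psi(Z)\ge\eta_0$. Letting $n\to\infty$, we get $\psi(Y[D,\varepsilon]=0)\ge\eta_0$.

By Lemma 3.1(c), this applies to $D_k$ for large $k$. Hence $Y^\varepsilon:=\lim_kY[D_k,\varepsilon]$ satisfies
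$$\psi(Y^\varepsilon=0)\ge\eta_0,\qquad PY^\varepsilon\le Y^\varepsilon+\varepsilon,$$
where $\eta_0$ does not depend on $\varepsilon$. The sets $\{Y^{1/j}=0\}$ decrease in $j$, so they have a common point $z$. For $1/j\le\varepsilon$,
$$P^tY^\varepsilon(z)\le P^tY^{1/j}(z)\le t/j.$$
Thus $P^tY^\varepsilon(z)=0$ for all $t$, and irreducibility gives $Y^\varepsilon=0$ a.e.

Finally, for large $k$ the set $\{Y_k<\infty\}$ is nonempty. By (a) it is absorbing, so it has measure one. ∎

*Proof of Theorem* 2.5. Lemma 3.4, applied to the sets $\{v>k\}$, gives an integer $K\ge1$ and an a.e. finite function $Y'$ with
$$v1_{\{v>K\}}+MY'\le Y'+\tfrac16.\tag{3.6}$$
Put $\theta:=1/(6K)$. Apply Lemma 3.3 with $\varepsilon=2^{-j}$ to obtain sets $D^j$, and then apply Lemma 3.4 to the sets $\bigcup_{j\ge k}D^j$. Taking $k$ large, we obtain $t\ge1$, $\eta\in(0,1/2]$, a set $D$ and an a.e. finite function $Y''$ with
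$$1_D+MY''\le Y''+\theta,\qquad M^t1_B\le\theta+1_D\quad\text{if }\psi(B)<\eta.\tag{3.7}$$
Define
$$W:=2(Y'+KY''+Kt).$$
By (3.6), $v\le K+Y'+1/6\le W$. By (3.6) and (3.7), $v+MW\le W+K+1$. This is Definition 2.4(a).

To verify (c), let $\psi(B)<\eta$ and $G:=\sum_{s<t}M^s1_B\le t$. Then
$$1_B+MG\le G+M^t1_B\le G+\theta+1_D.$$
Since $v1_B\le v1_{\{v>K\}}+K1_B$, the function $Y:=Y'+K(G+Y'')$ satisfies
$$v1_B+MY\le Y+\tfrac16+2K\theta=Y+\tfrac12.$$
By (3.2), $F_{X\setminus B}\le2Y\le W$.

It suffices to verify (b) with $U=Y'$ and with $U=Y''$ in place of $W$. For $j\ge2$, let $Y_{j,k}$ be the functions of Lemma 3.4 for $D_k=\{U>k\}$ and $\varepsilon=1/j$. We claim that
$$(U-k)^+\le2Y_{j,k}.\tag{3.8}$$
Let $u$ be one of the bounded approximants of $U$ in Lemma 3.4(b), and let $f$ attain $Mu$. Suppose that $Y_{j,k}(x)<\infty$. By (3.2), the exit time $\tau$ from $D_k$ is finite $P_x^f$-a.s., and
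$$u(x)\le E_x^f\Big[\sum_{s<\tau}v(x_s)+u(x_\tau)\Big]\le2Y_{j,k}(x)+k.$$
Letting $u\uparrow U$ proves (3.8). Now (3.1) gives
$$E_x^\delta(U(x_\sigma)-k)^+\le2Y_{j,k}(x)+(2/j)E_x^\delta\sigma.$$
Consider the set on which $W<\infty$ and $\lim_kY_{j,k}=0$ for all $j$ and both choices of $U$. It has measure one, and we take for $X_0$ an absorbing subset of it. ∎

**4. Lemmas on discounted problems.** Fix a regular weight $(X_0,W)$. Functions are now defined on $X_0$. Let $T$ be dominated. By (2.4), $T$ is monotone, commutes with the addition of constants, and satisfies
$$|Tu-Tu'|\le M|u-u'|,\qquad -Lv-M(-u)\le Tu\le Lv+Mu.\tag{4.1}$$
Put
$$\omega_n(x):=\sup\{E_x^\delta W(x_\sigma):\delta\in\Delta,\ \sigma\le n\}.$$

LEMMA 4.1. (a) *For $u\in\Phi_W$ and $x\in X_0$, the function $Qu(x,\cdot)$ is continuous.*

(b) *If $u_n\to u$ pointwise and $\sup_n\|u_n\|_W<\infty$, then $Tu_n\to Tu$ pointwise.*

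(c) *$M^nW(x)\le\omega_n(x)=o(n)$ for each $x\in X_0$.*

Proof. Definition 2.4(b) with $\sigma=1$ gives $M(W-k)^+(x)\to0$. Hence $Qu(x,\cdot)$ is the uniform limit of the continuous functions obtained by truncating $u$. This proves (a).

By (a) and Dini's theorem, $M(\sup_{j\ge n}|u_j-u|)\downarrow0$. Together with (4.1), this proves (b).

Finally, $M^nW(x)$ equals $E_x^\delta W(x_n)$ for a policy made of successive maximizers. Definition 2.4(b) gives $\omega_n(x)\le k+\varepsilon(1+n)$, which proves (c). ∎

LEMMA 4.2. *Suppose that $F_C<\infty$ on $X_0$. If $u\in\Phi_W$ satisfies $u\le L'v+Mu$ with $L'\ge0$, and $u\le\kappa$ on $C$, then $u\le\kappa+L'F_C$.*

Proof. Let $f$ attain $Mu$ and put $\tau:=\tau_C$. Then $E_x^f\tau\le F_C(x)<\infty$, and
$$u(x)\le L'F_C(x)+\kappa P_x^f(\tau\le n)+\|u\|_WE_x^f[W(x_n);\tau>n].$$
By Definition 2.4(b) with $\sigma=\tau\wedge n$, the last expectation is at most $kP_x^f(\tau>n)+\varepsilon(1+F_C(x))$. Let $n\to\infty$ and then $\varepsilon\downarrow0$. ∎

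LEMMA 4.3. *If $S\subset X_0$ is viable and $C_j\uparrow S$, then $F_{C_j}\le W+2j(1+b)$ on $X_0$ for some $j$.*

Proof. The functions $p_t^{C_j}$ decrease in both indices. By Lemma 3.1(a), $p_t^{C_j}\downarrow p_t^S$ as $j\to\infty$. Hence $p_j^{C_j}\downarrow0$ by Lemma 3.2. We can therefore fix $j$ such that
$$H:=\{x\in X_0:p_j^{C_j}(x)\le1/2,\ W(x)\le j\}$$
has measure greater than $1-\eta$. Then $F_H\le W$.

Fix a policy. Let $\sigma_0:=\tau_H$, and let $\sigma_{r+1}$ be the first visit to $H$ at or after time $\sigma_r+j$. Condition on the history up to the state at time $\sigma_r$. By $F_H\le W$ and Definition 2.4(a), the expected sum of $v$ over $[\sigma_r,\sigma_{r+1})$ is at most $W(x_{\sigma_r})+jb\le j(1+b)$. Also, $C_j$ is visited during $[\sigma_r,\sigma_r+j)$ with conditional probability at least $1/2$.

Thus $P_x^\delta(\tau_{C_j}\ge\sigma_r)\le2^{-r}$. Summing over $r$ and adding the bound $W(x)$ for the period before $\sigma_0$ proves the lemma. ∎

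Let $0<\beta<1$. Since $M(W+\kappa)\le(1+b/\kappa)(W+\kappa)$, the map $u\mapsto T(\beta u)$ is a contraction for the weight $W+\kappa$ when $\kappa$ is large. Denote its fixed point by $V_\beta$. By (4.1) and Definition 2.4(a), the map preserves the set of functions obeying the following bound, so
$$|V_\beta|\le L\big(W+b/(1-\beta)\big).\tag{4.2}$$
We normalize $V_\beta$ by a low quantile:
$$r_\beta:=\min\{r:\psi(V_\beta\le r)\ge\eta/2\},\qquad\phi_\beta:=V_\beta-r_\beta,\qquad j_\beta:=(1-\beta)r_\beta.$$
Then
$$j_\beta+\phi_\beta=T(\beta\phi_\beta),\qquad\psi(\phi_\beta\le0)\ge\eta/2,\qquad\psi(\phi_\beta\ge0)\ge1-\eta/2.\tag{4.3}$$
Fix $k_0$ such that $C_0:=\{W\le k_0\}$ has measure greater than $1-\eta/2$. Put $R:=L(k_0+b)$ and $L_1:=R+L$.

LEMMA 4.4. *For all $\beta$, we have $|j_\beta|\le R$ and $\phi_\beta\ge-L_1W$.*

Proof. Both $\{\phi_\beta\le0\}$ and $\{\phi_\beta\ge0\}$ meet $C_0$. Hence (4.2) gives $|r_\beta|\le L(k_0+b/(1-\beta))$, which proves the first bound.

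By (4.1) and (4.3), the negative part $u:=\phi_\beta^-$ satisfies $u\le L_1v+Mu$. It vanishes on $C:=\{\phi_\beta\ge0\}$, and $F_C\le W$ by Definition 2.4(c). Apply Lemma 4.2. ∎

We have no corresponding upper bound on $\phi_\beta$. The next lemma obtains a finite solution of the optimality inequality without one.

LEMMA 4.5. *If $\beta_n\uparrow1$ and $j_{\beta_n}\to\varrho$, then $Tu\le\varrho+u$ for some $u\in\Phi_W$.*

Proof. Let $\underline\phi:=\liminf_n\phi_{\beta_n}$, which may take the value $+\infty$. By Lemma 4.4, $\underline\phi\ge-L_1W$. By (4.3), the set $\limsup_n\{\phi_{\beta_n}\le0\}$ has measure at least $\eta/2$, so $\underline\phi$ is finite somewhere. Moreover,
$$w\in\Phi_W,\quad w\le\underline\phi\quad\Longrightarrow\quad Tw-\varrho\le\underline\phi.\tag{4.4}$$
Indeed, the functions $w_n:=\beta_n\min(w,\phi_{\beta_n})$ are bounded in $\Phi_W$ and converge pointwise to $w$. Since $Tw_n\le j_{\beta_n}+\phi_{\beta_n}$, Lemma 4.1(b) gives (4.4).

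Define
$$u_0:=-L_1W,\qquad u_{n+1}:=\max(u_0,Tu_n-\varrho).$$
These functions belong to $\Phi_W$ and increase to a limit $u$. By (4.4), $u\le\underline\phi$, so $S:=\{u<\infty\}$ is nonempty.

We show that $S$ is viable. Let $x\in S$ and $\kappa:=u(x)+\varrho+Lv(x)$. By (4.1), $\min_aQu_n(x,a)\le\kappa$ for every $n$. The sets $\{a:Qu_n(x,a)\le\kappa\}$ are therefore nonempty, compact and decreasing. At a common point $a$, monotone convergence gives $Qu(x,a)\le\kappa$, whence $Q(S\mid x,a)=1$. A selector attaining $M1_S$ thus keeps the chain in $S$.

Apply Lemma 4.3 to $C_j:=\{u\le j\}$. From $u_n\le u_{n+1}$, $u_0\le0$ and $|\varrho|\le R$ we get $u_n^+\le L_1v+Mu_n^+$. Lemma 4.2 now yields, for some $j$ and all $n$,
$$u_n^+\le j+L_1\big(W+2j(1+b)\big).$$
Hence $u\in\Phi_W$. Letting $n\to\infty$ in $Tu_n-\varrho\le u$ completes the proof. ∎

**5. Proofs of Theorems 2.9 and 2.6.** We begin with Theorem 2.9.

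*Existence.* The operator $\widetilde Tu:=-T(-u)$ is also dominated, and its discounted fixed point is $-V_\beta$. Let $\widetilde r_\beta$ and $\widetilde j_\beta$ be the corresponding constants. The sets $\{V_\beta\ge r_\beta\}$ and $\{-V_\beta\ge\widetilde r_\beta\}$ each have measure at least $3/4$, so they intersect. Hence $j_\beta\le-\widetilde j_\beta$.

Choose $\beta_n\uparrow1$ along which $j_\beta\to\varrho$ and $-\widetilde j_\beta\to\varrho'$. Lemma 4.5, applied to $T$ and to $\widetilde T$, gives $u,w\in\Phi_W$ with
$$Tu\le\varrho+u,\qquad Tw\ge\varrho'+w,\qquad\varrho\le\varrho'.$$
Iterating and using (2.4), we obtain
$$n(\varrho'-\varrho)+w-u\le T^nw-T^nu\le M^n(w-u).\tag{5.1}$$
By Lemma 4.1(c), $\varrho'=\varrho=:\varrho^*$.

For $n=1$, (5.1) now reads $w-u\le M(w-u)$. The function $w-u$ is bounded on $C_0$, so Lemma 4.2 with $L'=0$ gives $w-\kappa\le u$ for some constant $\kappa$. The functions $T^nu-n\varrho^*$ therefore decrease and remain above $w-\kappa$. Their limit $\phi^*$ belongs to $\Phi_W$, and $T\phi^*=\varrho^*+\phi^*$ by Lemma 4.1(b).

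*Convergence and uniqueness.* For any $u\in\Phi_W$,
$$|T^nu-n\varrho^*-\phi^*|\le M^n|u-\phi^*|=o(n)$$
pointwise. This proves $T^nu/n\to\varrho^*$ and the uniqueness of $\varrho^*$.

Let $d$ be the difference of two solutions. Then $d\le Md$ and $-d\le M(-d)$, so $d$ is bounded by Lemma 4.2. If $f$ attains $Md$, then $d\le Q_fd$, and Proposition 8.1(b) gives $d\le q_f(d)$. Thus $\{d=\sup d\}$ is nonempty, and the inequality $d\le Q_fd$ shows that it is viable. Likewise $\{d=\inf d\}$ is viable. These sets intersect by Lemma 3.2, so $d$ is constant. ∎

*Proof of Theorem* 2.6. Let $Tu(x)$ be the value in mixed actions of the game with cost $(c+Qu)(x,\cdot)$. By Lemma 4.1(a) and Proposition 8.2, the value exists, is measurable in $x$, and is attained by measurable mixed actions. The values of two games differ by at most the maximum of the difference of their costs, so $T$ is dominated. Theorem 2.9 gives (a).

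Iteration of (2.1) yields, for $x\in X_0$ and all strategies $\delta_1,\delta_2$,
$$\begin{aligned}J_n(\pi_1^*,\delta_2,x)+E_x^{\pi_1^*,\delta_2}\phi^*(x_n)&\le n\varrho^*+\phi^*(x)\\&\le J_n(\delta_1,\pi_2^*,x)+E_x^{\delta_1,\pi_2^*}\phi^*(x_n).\end{aligned}\tag{5.2}$$
Now (b) follows from Lemma 4.1(c).

For (c), let $|c|\le L$, so that $|\varrho^*|\le L$. Extend $\pi_1^*,\pi_2^*$ to stationary strategies on $X$ in any way. Put $e_n:=2L$ outside $X_0$, and
$$e_n:=\min\Big\{2L,\ \sup_{j\ge n}\|\phi^*\|_W(W+M^jW)/j\Big\}\quad\text{on }X_0.$$
Then $e_n\downarrow2L1_{X\setminus X_0}$, and $J_n(\pi_1^*,\delta_2,\cdot)\le n(\varrho^*+e_n)$ on $X$ for all $\delta_2$. Conditioning on the first $t$ stages gives
$$J_{t+n}(\pi_1^*,\delta_2,x)\le tL+n\big(\varrho^*+M^te_n(x)\big).$$
By Lemma 3.1(a),
$$\limsup_n\frac1n\sup_{\delta_2}J_n(\pi_1^*,\delta_2,x)\le\varrho^*+2LM^t1_{X\setminus X_0}(x).$$
The last term tends to $0$ as $t\to\infty$, by Lemma 3.2. The symmetric bound for $\pi_2^*$ completes the proof. ∎

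**6. Proof of Theorem 2.8.** The operators $T_i$ are dominated, so (a) follows from Theorem 2.9. Assumption 2.3, applied to $\{v>k\}$, gives $\sup_fq_f(v)<\infty$. Hence $\mathcal F$ is compact. We use the maximum norm on $\mathbb R^N$.

For $f\in\Delta_0$, apply Theorem 2.9 to $u\mapsto c_i(\cdot,f(\cdot))+Q_fu$. By Proposition 8.1(b), its constant is $y_i(f)$. Thus there is $h_f\in(\Phi_W)^N$ with
$$y(f)+h_f(x)=\mathbf c(x,f(x))+Q_fh_f(x).\tag{6.1}$$

For $\lambda\in\mathbb R^N$, let $r(\lambda)$ be the constant of the dominated operator $T^\lambda u:=\min_a(\lambda\cdot\mathbf c+Qu)$. Since $(T^\lambda)^n0\le\sum_i\lambda_iJ_n^i(\delta,\cdot)$,
$$\liminf_n\frac1n\sum_i\lambda_iJ_n^i(\delta,x)\ge r(\lambda)\qquad\forall\delta\in\Delta,\ x\in X_0.\tag{6.2}$$
A minimizer $f$ in the equation for $T^\lambda$ satisfies $\lambda\cdot y(f)=r(\lambda)$. Therefore
$$r(\lambda)=\min_{y\in\mathcal F}\lambda\cdot y.\tag{6.3}$$

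*Proof of* (b). We use one-stage equilibria with minmax continuation costs, a device known from finite games (see e.g. [18]). At each $x\in X_0$, the game with costs $(c_i+Q\phi_i)(x,\cdot)$ has a mixed Nash equilibrium. In it, player $i$ pays at most $T_i\phi_i(x)=\varrho_i+\phi_i(x)$. For $\lambda\ge0$ this implies
$$T^\lambda\Big(\sum_i\lambda_i\phi_i\Big)\le\sum_i\lambda_i(\varrho_i+\phi_i),$$
and iteration gives $r(\lambda)\le\sum_i\lambda_i\varrho_i$. If $\mathcal E$ were empty, strict separation of $\mathcal F$ from $\{y:y_i\le\varrho_i\ \forall i\}$ would give $\lambda\ge0$ with $\min_{\mathcal F}\lambda\cdot y>\sum_i\lambda_i\varrho_i$. This contradicts (6.3). ∎

For (c) we need pure plans whose performance cannot be improved by stopping early.

LEMMA 6.1. *Given $x\in X_0$ and $y\in\mathcal F$, there are $f_0,f_1,\ldots\in\Delta_0$ and numbers $\varepsilon_n=o(n)$ such that*
$$\Big|E_x^\delta\sum_{t<\sigma}\big(\mathbf c(x_t,a_t)-y\big)\Big|\le\varepsilon_n$$
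*for every $\delta\in\Delta$ and every stopping time $\sigma\le n$ such that, a.s., $a_t=f_t(x_t)$ for all $t<\sigma$.*

Proof. For each $k$, choose a list of $p_k$ elements $f\in\Delta_0$, with repetitions allowed, such that the mean of their vectors $y(f)$ is within $1/k$ of $y$. Let $H_k$ bound the $W$-norms of the components of the corresponding $h_f$. By Lemma 4.1(c), there are integers $s_1<s_2<\cdots$ with
$$s_k\ge kp_k,\qquad2p_kH_k\,\omega_{3s}(x)\le s/k^2\quad\forall s\ge s_k.$$

Before time $s_1$ use any fixed element of $\Delta_0$. Divide the remaining time into consecutive rounds. A round starting at time $s$ has *level* $k:=\max\{j:s_j\le s\}$, and uses each member of the $k$th list for a block of $\lceil s/(kp_k)\rceil$ stages. Its length $\ell$ satisfies $s/k\le\ell\le2s/k$, so it ends by time $3s$. This defines the $f_t$.

If $f$ is used on the block $[t',t'')$, then (6.1) gives
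$$E_x^\delta\sum_{t'\wedge\sigma\le t<t''\wedge\sigma}\big(\mathbf c(x_t,a_t)-y(f)\big)=E_x^\delta\big[h_f(x_{t'\wedge\sigma})-h_f(x_{t''\wedge\sigma})\big].$$
The norm of this vector is at most $2H_k\omega_{3s}(x)$, so a whole round contributes at most $\ell/k$. The rounds starting before $n$ have total length at most $3n$, and the levels tend to infinity. Hence, uniformly in $\delta$ and $\sigma$,
$$E_x^\delta\sum_{t<\sigma}\big(\mathbf c(x_t,a_t)-y(f_t)\big)=o(n).$$
Finally, $\max_{m\le n}|\sum_{t<m}(y(f_t)-y)|=o(n)$. Indeed, a complete round contributes at most $\ell/k$, and an incomplete one at most $(2s/k)\operatorname{diam}\mathcal F$. ∎

*Proof of* (c). Let $y$ be a uniform equilibrium cost at $x\in X_0$. By (6.2) and (6.3), $y\in\mathcal F$. After each history, player $i$ can measurably choose an action minimizing $c_i+Q\phi_i$ against the current mixed actions of the others. The resulting $n$-stage cost is at most $n\varrho_i+2\|\phi_i\|_W\omega_n(x)$. Thus $y_i\le\varrho_i$, and $y\in\mathcal E$.

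Conversely, let $y\in\mathcal E$ and take the plan $(f_t)$ of Lemma 6.1. The players follow it until the first time $\vartheta$ at which $a_\vartheta\ne f_\vartheta(x_\vartheta)$. If $i$ is the smallest index of a deviator, then from time $\vartheta+1$ on the other players use measurable maximizers in (2.3) for $u=\phi_i$. Without deviations, the average cost vectors converge to $y$ by Lemma 6.1.

Suppose that player $i$ alone changes strategy, and let $|c_i|\le Lv$. Put $\sigma:=\vartheta\wedge n$ and $\sigma':=(\vartheta+1)\wedge n$. We bound the expected sum of $c_i-y_i$ from below on three intervals.

- On $[0,\sigma)$ it is at least $-\varepsilon_n$, by Lemma 6.1.
- On $[\sigma,\sigma')$ it is at least $-L\omega_n(x)-|y_i|$, because $v\le W$.
- On $[\sigma',n)$ the conditional mean of $c_i(x_t,a_t)+\phi_i(x_{t+1})$, given the history up to $x_t$, is at least $\varrho_i+\phi_i(x_t)$. Since $\varrho_i\ge y_i$, the expected sum is at least $-2\|\phi_i\|_W\omega_n(x)$.

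Thus $J_n^i\ge ny_i-o(n)$, uniformly over the strategies of player $i$. ∎

**7. A corollary and concluding remarks.** In the setting of [9] neither an exceptional set nor a larger weight is needed. The hypotheses of the following corollary follow from Assumptions 2.2–2.4 and Lemma 3.4 of [9], after rescaling $v$.

COROLLARY 7.1. *Suppose that Assumptions* 2.1 *and* 2.2 *hold and each $Qv(x,\cdot)$ is continuous. Suppose also that, for some $\alpha,r\in(0,1)$ and $b_0,\bar c>0$,*
$$Mv\le\alpha v+b_0,\qquad|Q_f^tu-q_f(u)|\le\bar cr^tv$$
*for all $f\in\Delta_0$, $t\ge0$ and $|u|\le v$. Then Assumption* 2.3 *holds, and Theorems* 2.6, 2.8 *and* 2.9 *hold with $X_0=X$ and $W$ a multiple of $v$.*

Proof. If $|u|\le v$, then both $Q(v\pm u)(x,\cdot)$ are lower semicontinuous, so $Qu(x,\cdot)$ is continuous. Dini's theorem gives $M^t(v1_{D_k})\downarrow0$ when $D_k\downarrow\emptyset$. Assumption 2.3 follows from
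$$q_f(v1_{D_k})\le M^t(v1_{D_k})(x)+\bar cr^tv(x).$$

Let $\varepsilon\le1/2$ and $\sup_fq_f(v1_D)<\varepsilon/2$. Take any $t$ with $\gamma:=\bar cr^t/(1-\alpha)\le\varepsilon/(2b_0)$, and let $u_n,f,Z$ be as in (3.5). The function $G:=\sum_{s<t}Q_f^s(v1_D)+\gamma v$ satisfies $v1_D+Q_fG\le G+\varepsilon$. Hence $d:=(u_n-G)^+$ is bounded, vanishes on $Z$, and satisfies $d\le Q_fd$. Since $q_f(Z)>1/2$, we get $d\le q_f(d)\le\frac12\sup d$, so $d=0$. Therefore
$$Y[D,\varepsilon]\le\sum_{s<t}M^s(v1_D)+\gamma v.\tag{7.1}$$

For $\varepsilon=1/2$, (7.1), (3.2) and Lemma 3.1(c) give Definition 2.4(c) for a large multiple $W$ of $v$. Condition (a) holds for such a multiple by the drift inequality. For $D=\{v>k\}$ with $k\geq1$, we have $(v-k)^+\le Y[D,\varepsilon]$. By (7.1), in which $t$ can be arbitrarily large, $Y[D,\varepsilon]\to0$ everywhere as $k\to\infty$. Now (3.1) gives condition (b). ∎

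EXAMPLE 7.2 (heavy tails). On $[0,\infty)$ let
$$x_{t+1}=(x_t+\xi_t-s(x_t,a_t))^+.$$
The inputs $\xi_t\ge0$ are i.i.d. with a bounded density $p$. The service $s$ is bounded and continuous in $a$, with $s\ge s_0>E\xi_0$. Assumption 2.1 follows from the continuity of translations in $L^1$.

Each $Q_f$-chain is dominated pathwise by the stable queue with constant service $s_0$. This gives Assumption 2.2, and shows that $q_f$ is stochastically dominated by the invariant law $q_0$ of that queue. On $(0,\infty)$, $q_f$ has a density bounded by $\sup p$. Hence Assumption 2.3 holds for every nondecreasing $v$ with $q_0(v)<\infty$. If $\xi_0$ has no exponential moment, neither has the return time to $0$, and no $Q_f$ is geometrically ergodic.

The next example, in the spirit of the finite construction in [19], shows that our assumptions do not imply uniform ergodicity.

EXAMPLE 7.3. Let $\mathbb T:=\mathbb R/\mathbb Z$, let $\alpha$ be irrational, and put $X:=\{z_1,z_2\}\cup(\mathbb T\times\{0,1,2\})$. The transitions are as follows.

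- From $z_i$ the chain stays put with probability $1/2$, and otherwise moves to $(s,i)$ with $s$ uniform.
- At $(s,i)$, $i=1,2$, player $i$ moves it to $(s,0)$ or to $(s+\alpha,0)$.
- At $(s,0)$, player 1 moves it to $z_1$ or to $z_2$.

Given $f\in\Delta_0$, let $G$ be the set of $s$ for which $(s,0)$ is sent to $z_1$. If neither of $z_1,z_2$ led to the other, then $1_G(s+\alpha)=1-1_G(s)$ for almost all $s$. The set $G$ would have measure $1/2$ and be invariant under the ergodic rotation by $2\alpha$, which is impossible. Since $\{z_1,z_2\}$ is visited at least every three steps, Assumption 2.2 follows. The density of $q_f$ on each circle is at most $2$, so Assumption 2.3 holds with $v=1$.

Now take $G:=\{s:ns\bmod1\in[0,1/2)\}$, where $n\alpha$ is within $\varepsilon/2$ of $1/2$ modulo $1$. Let player 1 move from $(s,1)$ into $G\times\{0\}$ whenever possible, and let player 2 avoid that set whenever possible. Then the chain started at $z_1$ remains in
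$$\{z_1\}\cup(\mathbb T\times\{1\})\cup(G\times\{0\})$$
for $t$ steps with probability at least $1-t\varepsilon$. The chain started at $z_2$ remains outside this set with the same bound. Therefore
$$\sup_{\Delta_0}\sup_B|Q_f^t(B\mid z_1)-Q_f^t(B\mid z_2)|=1\qquad\forall t,$$
and the same is true of the Cesàro means.

EXAMPLE 7.4 (Assumption 2.3 cannot be omitted). Let $2\le L_1<L_2<\cdots$ be integers with $L_{k+1}/L_k\to\infty$. Only the maximizer has a choice, and only at a state $0$, where the cost is zero and the action set is $\{0\}\cup\{1/L_k:k\ge1\}$. Action $0$ keeps the chain at $0$. Action $1/L_k$ starts an excursion of type $k$ with probability $1/L_k$, and otherwise keeps it at $0$. The excursion passes through $L_k$ states of cost $1$, then $L_k$ states of cost $-1$, and returns to $0$. Assumptions 2.1 and 2.2 hold.

For $n=L_k$, the action $1/L_k$ yields the $n$-stage cost $n(1-1/n)^n\ge n/4$ from state $0$. Now take $n=\lfloor(L_kL_{k+1})^{1/2}\rfloor$ and any strategy. Completed excursions contribute zero, and an unfinished one of type at most $k$ contributes at most $L_k$. An excursion of higher type occurs with probability at most $n/L_{k+1}$ and contributes at most $n$. The $n$-stage value is thus at most $2L_k=o(n)$. The averaged values do not converge, so there is no uniform value.

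Two limitations should be noted. We use joint setwise continuity in the actions, so models that are only separately or weakly continuous are not covered. Also, the equilibria of Theorem 2.8 rely on threats, and we do not assert that stationary or subgame-perfect equilibria exist.

**8. Appendix.** The following facts on Markov chains are in [14, Chapters 4, 10 and 17]. The $L^1$ statement follows from the bounded case by approximation.

PROPOSITION 8.1. (a) *An irreducible kernel $P$ has a maximal irreducibility probability measure $\psi$. If $\psi(B)>0$, then $\sum_{t\ge1}P^t(B\mid x)>0$ for all $x$. Every irreducibility measure is absolutely continuous with respect to $\psi$. Every nonempty $P$-absorbing set has $\psi$-measure one, and every set of $\psi$-measure one contains such a set.*

(b) *If a kernel $R$ is positive Harris-recurrent with invariant probability $q$, then each set of positive $q$-measure is reached a.s. from each state. The means $n^{-1}\sum_{t<n}R^tu$ converge to $q(u)$ everywhere if $u$ is bounded, and in $L^1(q)$ if $u$ is $q$-integrable.*

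For the selection statements below see [11, 16], and for the existence of equilibria see [8].

PROPOSITION 8.2. (a) *A multifunction between Borel spaces with nonempty compact values and Borel graph has a pointwise dense sequence of Borel selectors. If a Borel function on its graph is continuous in the second variable, then its maximum and minimum over that variable are Borel and are attained by Borel selectors.*

(b) *A game with finitely many players, compact metric action sets and continuous costs has a Nash equilibrium in mixed actions. In particular, a zero-sum game of this kind has a value.*

Part (a) also applies to mixed actions. The sets of probability measures on $A_i(x)$ are weakly compact and have a Borel graph. The mixed extension of a Borel function that is continuous in $a$ is Borel, and is continuous in the mixed actions.
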